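\documentclass[3p,times,onecolumn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\biboptions{authoryear}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\N{\mathbb{N}}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\Alg{\mathfrak{A}}
\def\ls{\lambda^{*}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\begin{frontmatter}

\title{The trade-off between overshoot and decay rate in linear switched\\
impulsive systems with mode-constrained switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A strong exponential bound for an impulsive system consists of an overshoot and a decay rate, the latter measured against elapsed time plus number of jumps. A higher rate requires a higher overshoot. We determine, up to constant factors, all the forms that this trade-off can take for linear systems whose flow and jump matrices range over bounded sets and whose switching is restricted by a graph but not by dwell times. For $N$ modes in dimension $n$, the least overshoot at distance $\delta\le1$ from the optimal rate is comparable to $\varphi(1/\delta)^{N(n-1)}$ for a concave nondecreasing function $\varphi\ge1$, and every such function occurs. The same functions describe the running maximum of the worst-case transient once the optimal exponential is factored out. In this sense we classify the growth rates of marginally unstable switched linear systems. If the dimension is free, the possible rates are the nondecreasing functions that grow by a bounded factor when their argument doubles. Each is produced by one flow matrix and one jump matrix, and also by two matrices in discrete time. We further show that the minimum of all exponential bounds is attained, up to a system-dependent factor, outside a set of times of arbitrarily small density, and we give an example in which exceptional times do occur.
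\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

The state of a switched impulsive system flows according to one of several modes and jumps at isolated instants, at which the mode may also change \citep{liberzon}. Such a system is called \emph{strongly} exponentially stable when its solutions obey a bound $Ke^{-\lambda\ell}|x_0|$ in which $\ell$ counts both the elapsed time and the jumps. Decay with time alone does not guarantee robustness \citep{hm20}. Under strong stability, linear systems tolerate state-dependent perturbations whose admissible size is governed by $\lambda/(Ke^{\lambda})$ \citep{mh22}. The overshoot $K$ thus matters as much as the decay rate $\lambda$.

\citet{vmh} compute such pairs $(K,\lambda)$ from multiple Lyapunov functions when the transitions between modes are restricted by a graph. They observe that their faster rates come with larger overshoots, and they propose taking the minimum of several exponential bounds in order to retain the advantages of each. This raises two questions that do not depend on any method of computation. How does the least overshoot $K(\lambda)$ behave as $\lambda$ approaches the optimal rate $\ls$? How close is the minimum of all exponential bounds to the true worst-case transient?

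The rate $\ls$ has been studied extensively through the joint spectral radius \citep{rs60} and its impulsive counterparts \citep{cdhms}, and overshoots can be expressed by means of Lyapunov norms \citep{pwb}. Less is known about what remains when $e^{-\ls\ell}$ is factored out, which is the problem of marginal instability \citep{gz01,cms12}. In discrete time it concerns the largest norm $a_k$ of a product of $k$ matrices drawn from a set of $n\times n$ matrices with joint spectral radius one. It is classical that $a_k=O(k^{n-1})$. Further progress has come mainly from examples. \citet{pj15} found a pair of matrices with unbounded sublinear growth, \citet{morris22} showed that $\ln a_k/\ln k$ may fail to converge, and \citet{vm} obtained growth comparable to $k^{1/3}$. Recently, \citet{cs26} presented pairs whose growth is a prescribed power of $k$. \citet{vm} also singled out two regularity properties, namely $a_{k+m}\ge c\,a_k$ and $a_{mk}\le C_m a_k$. To our knowledge, it was not known which growth rates are possible, or whether these two properties always hold.

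Here we answer these questions for linear systems with bounded sets of flow and jump matrices, an arbitrary transition graph, and no dwell-time constraints. Let the system have $N$ modes in dimension $n$, and put $d=N(n-1)$. We first prove that dividing a distance $\ls-\lambda\le1$ by $m\ge1$ multiplies the least overshoot by at most $Cm^{d}$, with an explicit $C$ that depends only on $n$ and $N$. We deduce that $K(\ls-1/\ell)$ is comparable to the maximum of the normalized transient over $[0,\ell]$, and that both are comparable to the $d$th power of a concave function. We then show that there is no other restriction. Every such power occurs for the given $n$ and $N$, and in a suitable dimension it already occurs for one flow matrix and one jump matrix. Finally, the minimum of all exponential bounds is tight up to a constant factor at most times. It need not be tight at all times, since both regularity properties above can fail for a pair of matrices.

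Section~\ref{sec:preliminaries} fixes the model and the quantities under study. Section~\ref{sec:main} contains the theorems and Section~\ref{sec:examples} the examples. Section~\ref{sec:conclusions} lists what remains open, and three lemmas are proved in the appendices.

\section{Preliminaries}
\label{sec:preliminaries}

We describe the systems, define their overshoot and transient, and recall a change of coordinates based on Lyapunov norms.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\mathrm{meas}$ for Lebesgue measure. For positive functions on $[1,\infty)$, or positive sequences, $f\asymp g$ means that $f/g$ is bounded above and away from zero. The implied constants may depend on the system. Constants that depend only on the dimensions are written out.

\subsection{Switched impulsive systems}

Let $\I=\{1,\dots,N\}$ be the set of modes and let $\J\subset\I\times\I$ be the set of admissible transitions. A pair $(i,i)\in\J$ allows impulses within mode $i$. Let $\A_i\subset\R^{n\times n}$, $i\in\I$, and $\B_{i,j}\subset\R^{n\times n}$, $(i,j)\in\J$, be sets of flow and jump matrices. We consider
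\begin{subequations}
\label{eq:system}
\begin{align}
\dot x(t)&=A(t)x(t), & A(t)&\in\A_{\nu(t)}, & t&\notin\sigma,\\
x(t)&=J(t)x(t^-), & J(t)&\in\B_{\nu(t^-),\nu(t)}, & t&\in\sigma.
\end{align}
\end{subequations}
The set $\sigma$ of event times is locally finite and contains the discontinuities of the switching signal $\nu$. We require that $(\nu(t^-),\nu(t))\in\J$ for $t\in\sigma$ and that $A(\cdot)$ be piecewise constant.

A \emph{run} $w$ is a finite sequence of flow steps and jumps in which each step starts in the mode where the previous one ends. A flow step of duration $t$ in mode $i$ has matrix $e^{tA}$ with $A\in\A_i$. A jump from $i$ to $j$ has a matrix in $\B_{i,j}$. The transition matrix $\Phi_w$ is the product of these matrices, with later steps on the left. The \emph{length} $|w|$ is the total flow time plus the number of jumps. Each mode has an empty run, for which $\Phi_w=I$. We allow consecutive jumps, since they are limits of closely spaced ones.

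For every $b>0$, a run can be cut into pieces with lengths in $[b,b+1)$, followed by one piece of length less than $b$. If there are no jumps, the former can be given length exactly $b$.

\begin{remark}
When all the sets are singletons, \eqref{eq:system} is the linear case of the model of \citet{vmh}, with every signal compatible with $\J$ allowed. The case $N=1$, $\J=\emptyset$ is a continuous-time system under arbitrary switching. We also allow $\A_i=\emptyset$, in which case the system is defined by its runs. The case $N=1$, $\A_1=\emptyset$ is a discrete-time system under arbitrary switching, and for it we denote by $a_k$ the supremum of the norms of the products of $k$ matrices.
\end{remark}

\subsection{Stability definitions}

\begin{definition}
The least overshoot at rate $\lambda\in\R$ and the optimal decay rate are
\[
K(\lambda):=\sup_w e^{\lambda|w|}\|\Phi_w\|\in[1,\infty],\qquad
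\ls:=\sup\{\lambda: K(\lambda)<\infty\}.
\]
The system is strongly globally uniformly exponentially stable (S-GUES) if $\ls>0$.
\end{definition}

The following is in force throughout.

\begin{assumption}
\label{ass:main}
The sets $\A_i$ and $\B_{i,j}$ are bounded, and $\ls<\infty$.
\end{assumption}

Boundedness gives $\ls>-\infty$, so runs of bounded length have bounded transition matrices. The condition $\ls<\infty$ holds whenever some $\A_i$ is nonempty. We do not assume that $\ls$ is positive.

The minimum of all exponential bounds is
\[
\beta(\ell):=\inf_{\lambda<\ls}K(\lambda)e^{-\lambda\ell},
\]
so that $\|\Phi_w\|\le\beta(|w|)$. We compare it with the \emph{normalized transient} $H$ and with the \emph{running maximum} $G$, defined for $\ell\ge0$ by
\[
H(\ell):=\sup_{\ell\le|w|<\ell+1}e^{\ls|w|}\|\Phi_w\|,\qquad
G(\ell):=\sup_{|w|\le\ell}e^{\ls|w|}\|\Phi_w\|\ge1 .
\]
For a discrete-time system with joint spectral radius one, $H(k)=a_k$ and $G(k)=\max_{j\le k}a_j$.

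Replacing each flow matrix $A$ by $A+cI$ and each jump matrix $J$ by $e^cJ$ multiplies $\Phi_w$ by $e^{c|w|}$. We call this a \emph{shift}. It lowers $\ls$ by $c$ and does not change $G$, $H$ or $\delta\mapsto K(\ls-\delta)$. Every system constructed below with $\ls=0$ can therefore be made S-GUES with any desired optimal rate.

\subsection{Bounds on state trajectories}

The next lemma combines the norms of \citet{rs60} with the ellipsoid theorem of \citet{john}. Its standard proof is in \ref{app:john}.

\begin{lemma}
\label{lem:john}
If $K(\lambda)<\infty$, there are symmetric matrices $S_i$, $i\in\I$, with eigenvalues in $[n^{-1/2},K(\lambda)]$, such that every run $w$ from mode $i$ to mode $j$ satisfies
$\|S_j\Phi_wS_i^{-1}\|\le\sqrt n\,e^{-\lambda|w|}$.
\end{lemma}

\section{Main results}
\label{sec:main}

We first bound the growth of the overshoot with the rate. We then relate the overshoot to the transient, and finally identify all the functions that can arise. The constants
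\begin{equation}
\label{eq:constants}
d:=N(n-1),\qquad C_0:=128n^2(240n^2)^{nN}(2d+4)^d,\qquad h:=2\ln(2^{d+1}C_0),\qquad C_1:=eC_0h^d
\end{equation}
depend only on $n$ and $N$. Note that $h=O(nN\ln(2nN))$.

\subsection{The cost of increasing the decay rate}

\begin{theorem}
\label{thm:law}
Let Assumption~\ref{ass:main} hold. For all $\lambda_0\le\ls$ and $0<\delta\le\eta\le1$,
\begin{equation}
\label{eq:law}
K(\lambda_0-\delta)\le C_0\,(\eta/\delta)^{d}\,K(\lambda_0-\eta).
\end{equation}
If the system has no jumps, the restriction $\eta\le1$ is not needed.
\end{theorem}

\begin{proof}
It suffices to treat $\lambda_0<\ls$. The case $\lambda_0=\ls$ follows by subtracting $\varepsilon$ from each of $\lambda_0$, $\delta$ and $\eta$ and letting $\varepsilon\downarrow0$. After a shift we may thus suppose that $\lambda_0=0$ and $K(0)<\infty$.

\emph{Step 1: coordinates adapted to $\eta$.} Let $T_i$ be given by Lemma~\ref{lem:john} with $\lambda=-\eta$. For a run $w$ from $i$ to $j$ put $\Psi_w:=T_j\Phi_wT_i^{-1}$. These are the transition matrices of another system of the form \eqref{eq:system}, and
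\begin{equation}
\label{eq:psi}
\|\Psi_w\|\le\sqrt n\,e^{\eta|w|},\qquad \|\Phi_w\|\le\sqrt n\,K(-\eta)\|\Psi_w\|.
\end{equation}
Define
\[
R(\delta):=\sup_w e^{-\delta|w|}\|\Psi_w\|,\qquad \Theta:=\sup_{0<\delta\le\eta}(\delta/\eta)^dR(\delta).
\]
Since $K(0)<\infty$, $\Theta$ is finite. By \eqref{eq:psi}, it is enough to prove that $\Theta\le C_0/\sqrt n$.

\emph{Step 2: a nearly worst run of controlled length.} Fix $\delta\in(0,\eta]$ such that $R:=R(\delta)$ satisfies $(\delta/\eta)^dR\ge\Theta/2$. Then $R(\delta/2)\le2^{d+1}R$. Choose a run $w$ with
\begin{equation}
\label{eq:worst}
e^{-\delta|w|}\|\Psi_w\|\ge R/2 .
\end{equation}
We have $e^{\delta|w|/2}R/2\le R(\delta/2)$, and hence $|w|\le2(d+2)(\ln2)/\delta$. Cut $w$ with $b=1/\eta$ into pieces $w_1,\dots,w_p$, where $w_k$ leads from mode $i_{k-1}$ to mode $i_k$. Then
\[
p\le\eta|w|+1\le m:=(2d+4)\eta/\delta .
\]
Each piece has length at most $2/\eta$, so $\|\Psi_{w_k}\|\le e^2\sqrt n$. This is the only use of $\eta\le1$.

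Apply Lemma~\ref{lem:john} to the new system with $\lambda=-\delta$. This gives matrices $S_i$ with eigenvalues in $[n^{-1/2},R]$. Put
\[
M_k:=e^{-\delta|w_k|}S_{i_k}\Psi_{w_k}S_{i_{k-1}}^{-1}.
\]
Every product $M_k\cdots M_l$ of consecutive factors has norm at most $\sqrt n$.

\emph{Step 3: splitting the spectra.} Let $\Gamma:=240n^2$. Counting multiplicities, call one largest eigenvalue of each $S_i$ \emph{leading}. There are $N$ leading eigenvalues and $d$ others. We seek $\rho$ such that $(\rho/\Gamma,\rho]$ contains no leading eigenvalue and $(\rho/(m\Gamma),\rho]$ contains none of the others. The excluded values of $\ln\rho$ form a set of measure at most $N\ln\Gamma+d\ln(m\Gamma)=\ln(\Gamma^{nN}m^d)$. We can therefore choose
\begin{equation}
\label{eq:rho}
8\sqrt n\le\rho\le16\sqrt n\,\Gamma^{nN}m^d .
\end{equation}
Let $P_k$ be the spectral projection of $S_{i_k}$ for the eigenvalues greater than $\rho$, and let $Q_k:=I-P_k$. If $P_k\ne0$, no eigenvalue of $S_{i_k}$ in $(0,\rho]$ is leading, so $\|Q_kS_{i_k}\|\le\rho/(m\Gamma)$. If $P_k=0$, then $\|S_{i_k}\|\le\rho/\Gamma$. Since $\|S_{i_{k-1}}^{-1}P_{k-1}\|\le1/\rho$, the matrices $X_k:=Q_kM_kP_{k-1}$ satisfy
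\begin{equation}
\label{eq:cross}
\|X_k\|\le\frac{e^2\sqrt n}{m\Gamma}\quad\text{if }P_k\ne0,\qquad\qquad
\|X_k\|\le\frac{e^2\sqrt n}{\Gamma}\quad\text{if }P_k=0 .
\end{equation}

\emph{Step 4: little is transferred across the splitting.} Define $\Pi_0:=P_0$, $\Pi_k:=P_kM_k\Pi_{k-1}$ and $\mu:=\max_k\|\Pi_k\|$. From $M_k\Pi_{k-1}=\Pi_k+X_k\Pi_{k-1}$ we obtain by induction
\begin{equation}
\label{eq:passage}
M_k\cdots M_1P_0=\Pi_k+\sum_{l=1}^{k}M_k\cdots M_{l+1}X_l\Pi_{l-1}.
\end{equation}
If $P_l=0$, then $\Pi_k=0$ for all $k\ge l$. Hence at most one nonzero term of the sum falls under the second case of \eqref{eq:cross}, and at most $m$ terms fall under the first. The sum thus has norm at most $2e^2n\mu/\Gamma\le\mu/2$. It follows that $\mu\le\sqrt n+\mu/2$, that is, $\mu\le2\sqrt n$. Write $M:=M_p\cdots M_1$. As $Q_p\Pi_p=0$, \eqref{eq:passage} gives
\[
\|Q_pMP_0\|\le\frac{4e^2n^{3/2}}{\Gamma}\le\frac1{8\sqrt n}.
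\]

\emph{Step 5: conclusion.} We have
\[
e^{-\delta|w|}\Psi_w=S_{i_p}^{-1}\bigl(P_pM+Q_pMQ_0+Q_pMP_0\bigr)S_{i_0}.
\]
The three terms have norms at most $\sqrt nR/\rho\le R/8$, $n\rho$ and $R/8$, respectively. By \eqref{eq:worst}, $R\le4n\rho$. Using \eqref{eq:rho},
\[
\Theta\le2(\delta/\eta)^dR\le128n^{3/2}\Gamma^{nN}(2d+4)^d=C_0/\sqrt n. \qedhere
\]
\end{proof}

For $N=1$ in discrete time, the estimate of $R(\delta)$ is a form of the uniform polynomial bound conjectured by \citet[Conjecture~3, L3]{ew}. It is closely related to the Lyapunov norms of controlled eccentricity in \citet[Section~2]{cs26}, and we claim no novelty for that case of the estimate. Applying it in the coordinates of Step~1 removes all dependence on the size of the matrices. The separate treatment of leading eigenvalues gives the exponent $N(n-1)$, whereas stacking the modes into one system would give $nN-1$. Theorem~\ref{thm:class} below shows that $N(n-1)$ cannot be lowered.

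\begin{corollary}
\label{cor:horizon}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}[i)]
\item For every $\lambda<\ls$, the supremum defining $K(\lambda)$ is unchanged when restricted to runs with
$|w|\le h/\min\{1,\ls-\lambda\}$.
\item If $0<\ls\le1$, then every run satisfies
$\|\Phi_w\|\le eC_0K(0)\,(1+\ls|w|)^d\,e^{-\ls|w|}$.
\end{enumerate}
\end{corollary}

\begin{proof}
i) Let $\eta:=\min\{1,\ls-\lambda\}$. Theorem~\ref{thm:law} with $\lambda_0=\lambda+\eta$ gives $K(\lambda+\eta/2)\le2^dC_0K(\lambda)$. If $|w|>h/\eta$, then
$e^{\lambda|w|}\|\Phi_w\|\le e^{-h/2}K(\lambda+\eta/2)\le K(\lambda)/2$.

ii) If $\ls|w|\le1$, use $\|\Phi_w\|\le K(0)$. Otherwise use $\|\Phi_w\|\le K(\ls-1/|w|)e^{1-\ls|w|}$ and \eqref{eq:law} with $\lambda_0=\eta=\ls$.
\end{proof}

The horizon in i) depends neither on the size of the matrices nor on that of the overshoot. In ii), $K(0)$ is the true peak of the system. A single bound therefore combines the true peak with the optimal rate, at the price of a polynomial factor that depends only on $n$, $N$ and $\ls|w|$.

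\subsection{Tightness of the combined exponential bounds}

\begin{theorem}
\label{thm:envelope}
Let Assumption~\ref{ass:main} hold. For all $\ell'\ge\ell\ge h$,
\begin{gather}
G(\ell)\le e^{\ls\ell}\beta(\ell)\le e\,K(\ls-1/\ell)\le C_1G(\ell),\label{eq:tauber}\\
G(\ell')\le C_1(\ell'/\ell)^d\,G(\ell).\label{eq:doubling}
\end{gather}
If $n\ge2$, there is a concave nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$ such that
\begin{equation}
\label{eq:concave}
2^{-d}\varphi(\ell)^d\le G(\ell)\le C_1\varphi(\ell)^d\qquad\text{for all }\ell\ge h .
\end{equation}
\end{theorem}

\begin{proof}
For $|w|\le\ell$ and $\delta>0$ we have $e^{\ls|w|}\|\Phi_w\|\le K(\ls-\delta)e^{\delta\ell}$. Taking the infimum over $\delta$ gives the first inequality in \eqref{eq:tauber}, and the choice $\delta=1/\ell$ gives the second. By Corollary~\ref{cor:horizon}~i), $K(\ls-h/\ell)$ is a supremum over runs of length at most $\ell$, so it does not exceed $G(\ell)$. Theorem~\ref{thm:law} then yields
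\[
G(\ell')\le e\,K(\ls-1/\ell')\le eC_0(h\ell'/\ell)^dK(\ls-h/\ell)\le C_1(\ell'/\ell)^dG(\ell).
\]
This proves \eqref{eq:doubling} and, for $\ell'=\ell$, the last inequality in \eqref{eq:tauber}.

Define $\varphi(\ell):=\inf_{t\ge h}G(t)^{1/d}(1+\ell/t)$, an infimum of increasing affine functions. The choice $t=\ell$ gives the lower bound in \eqref{eq:concave}. The upper bound follows from the monotonicity of $G$ when $t\ge\ell$, and from \eqref{eq:doubling} when $t\le\ell$.
\end{proof}

Thus $\beta$ reproduces the running maximum within a factor that depends only on $n$ and $N$. To compare $\beta$ with the transient at a given length, a bad run must be extended to that length without destroying its effect. The next lemma, proved in \ref{app:padding}, shows that this can fail only rarely.

\begin{lemma}
\label{lem:padding}
Let Assumption~\ref{ass:main} hold. For every $r\in\N$ there is $c>0$ with the following property. For each $t\ge0$ there exists $t_0\in[0,t]$ such that, for every $b>0$, the inequality $H(t_0+kb)<c\,G(t)$ holds for fewer than $nN$ values of $k\in\{1,\dots,r\}$.
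\end{lemma}

\begin{theorem}
\label{thm:most}
Let Assumption~\ref{ass:main} hold. For every $\varepsilon\in(0,1)$ there is $c>0$, depending on $\varepsilon$ and on the system, such that
\[
\mathrm{meas}\bigl\{\ell\in[0,T]:\ H(\ell)<c\,e^{\ls\ell}\beta(\ell)\bigr\}\le\varepsilon T\qquad\text{for all }T>0 .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:padding} with $r\ge8nN/\varepsilon$ and $t=\varepsilon T/2$, and call its constant $c'$. The superlevel sets of $H$ are unions of intervals of length one, so $H$ is measurable. Let
\[
Z:=\{s\in(0,T]:H(t_0+s)<c'G(t)\}.
\]
Then $\sum_{k=1}^r\mathbf 1_Z(kb)\le nN$ for every $b>0$. Integrate this inequality over $b\in(0,2T/r]$. Each index $k\ge r/2$ contributes $\mathrm{meas}(Z)/k\ge\mathrm{meas}(Z)/r$, and there are at least $r/2$ such indices. Hence $\mathrm{meas}(Z)\le4nNT/r\le\varepsilon T/2$. Since $t_0\le\varepsilon T/2$, we have $H(\ell)\ge c'G(\varepsilon T/2)$ on $[0,T]$ outside a set of measure at most $\varepsilon T$.

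The function $\ell\mapsto e^{\ls\ell}\beta(\ell)$ is nondecreasing. By \eqref{eq:tauber} it is at most $C_1G(\max\{T,h\})$ on $[0,T]$. By \eqref{eq:doubling} and $G\ge1$, the ratio $G(\max\{T,h\})/G(\varepsilon T/2)$ is bounded independently of $T$.
\end{proof}

The dependence of $c$ on the system cannot be avoided. For $\dot x_1=0$, $\dot x_2=-x_2+\kappa x_3$, $\dot x_3=-x_3$, we have $G(\ell)\ge\kappa/e$ for $\ell\ge1$, whereas $H(\ell)\to1$. Section~\ref{sec:dips} shows that the exceptional set cannot be removed either.

\subsection{Characterization of the possible trade-offs}

We now show that \eqref{eq:concave} is the only restriction.

\begin{theorem}
\label{thm:class}
Let $n\ge2$, $N\ge1$ and $g:[1,\infty)\to[1,\infty)$. The following are equivalent.
\begin{enumerate}[a)]
\item Some system with $N$ modes in $\R^n$ satisfying Assumption~\ref{ass:main} has $K(\ls-1/\ell)\asymp g(\ell)$.
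\item Some such system has $G\asymp g$.
\item $g\asymp\varphi^{N(n-1)}$ for a concave nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$.
\end{enumerate}
The value of $\ls$ can be prescribed. For $N=1$ the system can be taken without jumps, or without flows.
\end{theorem}

\begin{proof}
On $[1,h]$, both $G(\ell)$ and $K(\ls-1/\ell)$ lie between positive constants. Theorem~\ref{thm:envelope} therefore shows that a) and b) are equivalent and imply c).

Assume c). We use infinite families of triangular matrices, in the spirit of \citet{gz01}. Let $e_1,\dots,e_n$ be the standard basis and define $L$ by $Le_k=e_{k+1}$ for $k<n$ and $Le_n=0$. Take $\J=\{(i,i+1):i<N\}$ and
\[
\A_i=\{A_s:0<s\le1\},\qquad A_s:=-sI+s\varphi(1/s)L,\qquad \B_{i,i+1}=\{e_1e_n^T\}.
\]
Since $\varphi$ is nondecreasing and $\varphi(t)/t$ is nonincreasing, we have $s\varphi(1/s)\le\varphi(\ell)(s+1/\ell)$ for all $\ell\ge1$. In particular, the sets $\A_i$ are bounded.

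A run without jumps of length at most $\ell$ has transition matrix $e^{-u}e^{vL}$, where $u=\int s\,dt$ and $v=\int s\varphi(1/s)\,dt\le\varphi(\ell)(u+1)$. Its norm is at most $e^{-u}(1+v)^{n-1}\le C\varphi(\ell)^{n-1}$, with $C$ depending only on $n$. Every run consists of at most $N$ such runs joined by jumps of norm one. Hence $\|\Phi_w\|\le C^N\varphi(\ell)^d$ whenever $|w|\le\ell$.

Conversely, let $w$ flow with $A_{1/\ell}$ for time $\ell$ in each mode in turn. Then $|w|\le2N\ell$ and
\[
e_n^T\Phi_we_1=\left(\frac{\varphi(\ell)^{n-1}}{e\,(n-1)!}\right)^{N}.
\]
These two estimates give $\ls=0$ and, because $\varphi(2N\ell)\le2N\varphi(\ell)$, also $G\asymp\varphi^d$. A shift produces any other value of $\ls$. For $N=1$ there are no jumps, and the same estimates apply to the discrete-time system with matrices $e^{A_s}$.
\end{proof}

The systems just constructed have infinitely many flow matrices. One might expect finitely many matrices to produce only special functions, such as powers and logarithms. The following lemma, proved in \ref{app:digits}, shows that this is not so. It stores the desired growth in the digits of one real parameter.

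\begin{lemma}
\label{lem:digits}
Let $\theta_1,\theta_2,\ldots\in\{1,2\}$ be arbitrary. For $j\ge0$ put $\gamma_j:=\prod_{i=1}^j4^{\theta_i-1}$ and $t_j:=(j+1)16^j$. There are three real $6\times6$ matrices and absolute constants $c,C>0$ such that
\[
c\,\gamma_j\le a_k\le C\gamma_j\qquad\text{whenever } t_j\le k\le t_{j+1}.
\]
\end{lemma}

We call $g:[1,\infty)\to[1,\infty)$ \emph{doubling} if it is nondecreasing and $\sup_{\ell\ge1} g(2\ell)/g(\ell)<\infty$.

\begin{theorem}
\label{thm:finite}
For $g:[1,\infty)\to[1,\infty)$, the following are equivalent. The dimension is unrestricted in each statement.
\begin{enumerate}[a)]
\item Some system satisfying Assumption~\ref{ass:main} has $G\asymp g$ or, equivalently, $K(\ls-1/\ell)\asymp g(\ell)$.
\item $g\asymp\tilde g$ for a doubling function $\tilde g$.
\item Some discrete-time system with two matrices has $G\asymp H\asymp g$.
\item Some system with one mode, one flow matrix and one jump matrix has $G\asymp H\asymp g$.
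\end{enumerate}
In c) and d), any finite value of $\ls$ can be prescribed.
\end{theorem}

\begin{proof}
Each of c) and d) implies a), and a) implies b) by \eqref{eq:doubling}. Suppose now that $g$ is doubling, with $g(2\ell)\le\kappa g(\ell)$. We construct systems as in c) and d) with $\ls=0$.

Choose $p\in\N$ with $\kappa^5\le4^p$. As $t_{j+1}\le32t_j$, the integers
\[
m_j:=\Bigl\lfloor \tfrac1p\log_4\bigl(g(t_j)/g(1)\bigr)\Bigr\rfloor
\]
satisfy $m_0=0$ and $m_j-m_{j-1}\in\{0,1\}$. Put $\theta_j:=1+m_j-m_{j-1}$, so that $\gamma_j=4^{m_j}$. Lemma~\ref{lem:digits} gives three matrices with $a_k\asymp g(k)^{1/p}$. Their $p$th Kronecker powers have $a_k\asymp g(k)$, since $\|B^{\otimes p}\|=\|B\|^p$ (this device appears in \citealp[Proposition~3.2]{vm}). Their joint spectral radius is one, because $g$ is polynomially bounded and at least one.

We next use \citet[Theorem~2(b)]{vm}: if a finite set of real matrices has joint spectral radius one, and there are positive constants $c$ and $C_m$ with $a_{k+m}\ge c\,a_k$ and $a_{mk}\le C_ma_k$ for all $k,m\ge1$, then some pair of real matrices with joint spectral radius one has a comparable sequence. Both hypotheses hold because $g$ is doubling. We obtain a pair $B_1,B_2$ with $a_k\asymp g(k)$, which proves c).

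For d), let the state consist of three copies of the state of this pair. Define
\[
A(x_0,x_1,x_2):=(0,-x_2,x_1),\qquad Ex:=(x,x,0),\qquad
F(x_0,x_1,x_2):=\tfrac12B_1(x_0+x_1)+\tfrac12B_2(x_0-x_1),
\]
and take the flow matrix $A$ and the jump matrix $J:=EF$. The matrices $e^{tA}$ are orthogonal, and
\[
Fe^{tA}E=\frac{1+\cos t}{2}\,B_1+\frac{1-\cos t}{2}\,B_2 .
\]
A run with $k\ge1$ jumps has transition matrix $e^{t'A}E\,\Pi\,Fe^{tA}$, where $\Pi$ is a convex combination of products of $k-1$ factors $B_1,B_2$. Its norm is $O(g(k))$. Conversely, by using flow times $0$ and $\pi$, every product of $k$ factors $B_1,B_2$ can be written as $F\Phi_wE$ with $|w|\le(1+\pi)k$. Finally, appending a flow step to a run does not change the norm of its transition matrix. Since $g$ is doubling, $\ls=0$ and $G\asymp H\asymp g$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Slowly diverging overshoot}

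In Lemma~\ref{lem:digits}, let $\theta_i=2$ exactly when $i$ is a power of $4$. Then $\gamma_j\asymp j+1$, so $a_k\asymp\ln(k+1)$. Multiplying the three matrices by $e^{-1}$ gives an S-GUES system in $\R^6$ with $\ls=1$. By Theorem~\ref{thm:envelope}, its least overshoot $K(1-\delta)$ is comparable to $\ln(2/\delta)$ for $0<\delta\le1$.

If instead $\theta_i=2$ exactly when $i=4^{4^r}$ for some $r\in\N$, then $a_k\asymp\ln\ln(k+2)$. Sparser choices give unbounded growth that is slower than any prescribed function tending to infinity, still with three matrices of order six. At the other extreme, $\theta_i\equiv2$ gives $a_k\asymp\sqrt{k/\ln(k+1)}$.

\subsection{A pair of matrices with exceptional times}
\label{sec:dips}

We construct two matrices with joint spectral radius one such that, along a sequence of even integers $T\to\infty$,
\begin{equation}
\label{eq:dips}
a_{T-1}=O\bigl(T^{5/4}\ln^4T\bigr),\qquad \min\{a_{T/2-1},\,a_{2T-2}\}\ge c\,T^{3/2}/\ln^2T .
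\end{equation}
Thus $H/G$ is not bounded away from zero. Moreover, $(a_k)$ is neither weakly increasing nor weakly upper regularly varying in the sense of \citet[Definition~4.1]{vm}. These are the two properties recalled in Section~\ref{sec:introduction}.

The polynomials $1,t,x,y,tx,x^2,tx^2-y^2$ span a translation-invariant space. Let $U(\tau,\xi,\zeta)$ be the $7\times7$ matrix of translation by $(\tau,\xi,\zeta)$ in this basis. Multiplying such matrices adds their arguments. For nonnegative arguments, $\|U(\tau,\xi,\zeta)\|$ is within absolute constant factors of
\begin{equation}
\label{eq:Unorm}
1+\tau+\tau\xi+\xi^2+\zeta+|\tau\xi^2-\zeta^2| .
\end{equation}
Let $q_1:=2$, $q_{r+1}:=2^{6q_r}$ and $\vartheta:=\sum_r1/q_r$, and define
\[
W_l:=\cos(\pi l\vartheta)\,U(l,8^{-l},2^{-l}),\qquad l\ge1 .
\]
The entries of $W_l$ are exponential polynomials in $l$. Hence $W_l=\mathsf C\mathsf A^{l-1}\mathsf B$ for a controllable and observable real triple $(\mathsf A,\mathsf B,\mathsf C)$ of some order $n$. Our pair is $\{\mathsf A,\mathsf B\mathsf C\}$.

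Let $b_\tau$ be the largest norm of a product $W_{l_1}\cdots W_{l_m}$ with $\sum_i l_i=\tau$. These products are exactly the matrices $\mathsf C\Pi\mathsf B$ in which $\Pi$ is a product of $\tau-1$ members of the pair. By controllability and observability, $\max_{0\le i,j<n}\|\mathsf C\mathsf A^i\Pi\mathsf A^j\mathsf B\|$ is a norm of $\Pi$. Therefore
\begin{equation}
\label{eq:ab}
c\,b_{k+1}\le a_k\le C\max_{k<\tau\le k+2n}b_\tau .
\end{equation}
Also,
\[
W_{l_1}\cdots W_{l_m}=\Bigl(\prod_i\cos(\pi l_i\vartheta)\Bigr)U(\tau,\xi,\zeta),\qquad \xi=\sum_i8^{-l_i},\quad\zeta=\sum_i2^{-l_i}.
\]
In particular, $a_k=O(k^3)$.

Fix a large $q=q_r$ and put $T:=16^q$. Then $\vartheta=p/q+\epsilon$, where $p$ is odd, $q$ is a power of two and $0<\epsilon\le2T^{-3/2}$. If $l\le2T$ is not a multiple of $q$, the distance from $l\vartheta$ to the integers is at least $1/(2q)$, so $|\cos(\pi l\vartheta)|\le e^{-1/q^2}$.

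Consider a product with $T\le\tau\le T+2n$. Let $M$ be the number of indices for which $q$ does not divide $l_i$, and let $\kappa\le T$ be the number for which $l_i=q$. There are at most $T$ other indices, and they have $l_i\ge2q$. Since $8^{-q}=T^{-3/4}$ and $2^{-q}=T^{-1/4}$,
\[
\xi=\kappa T^{-3/4}+O(M+1),\qquad \zeta=\kappa T^{-1/4}+O(M+T^{1/2}).
\]
The terms containing $\kappa$ cancel in $\sqrt T\xi-\zeta$, which is thus $O((M+1)T^{1/2})$. On the other hand, $\sqrt T\xi+\zeta=O((M+1)T^{3/4})$. Every term of \eqref{eq:Unorm} is therefore $O((M+1)^2T^{5/4})$. The product of the cosines has modulus at most $e^{-M/q^2}$, and $\sup_M(M+1)^2e^{-M/q^2}=O(q^4)$. With \eqref{eq:ab}, this proves the first part of \eqref{eq:dips}.

Now let $\tau\in\{T/2,2T\}$ and take every $l_i$ equal to $q$. The product of the cosines has modulus $\cos(\pi q\epsilon)^{\tau/q}$, which tends to one, and
\[
|\tau\xi^2-\zeta^2|=|\tau-T|\,(\tau/q)^2\,T^{-3/2}\ge T^{3/2}/(8q^2).
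\]
The second part of \eqref{eq:dips} follows from \eqref{eq:ab} and $a_{2T-1}\le a_1a_{2T-2}$. As $a_k$ is unbounded and $O(k^3)$, the joint spectral radius is one.

\section{Conclusions}
\label{sec:conclusions}

For linear switched impulsive systems with bounded matrix sets and switching constrained only by a graph, the least overshoot near the optimal rate and the running maximum of the normalized transient determine each other up to dimensional constants. Up to constant factors, the functions that arise with $N$ modes in dimension $n\ge2$ are exactly the $N(n-1)$th powers of concave nondecreasing functions. In a suitable dimension, each of them already arises for one flow matrix and one jump matrix. The minimum of all exponential bounds loses only a constant factor at most times, although it can lose a power of the time at exceptional ones.

Our results do not cover nonlinear systems or continuous-time dwell-time constraints, and we have not tried to optimize the constants in \eqref{eq:constants}. We also leave open which functions are produced by finitely many matrices in a given dimension, and by finitely many flow matrices without jumps.

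\appendix

\section{Proof of Lemma~\ref{lem:john}}
\label{app:john}

Let $V_i(x):=\sup_we^{\lambda|w|}|\Phi_wx|$, where the supremum is over the runs that start in mode $i$. This is a norm, and $|x|\le V_i(x)\le K(\lambda)|x|$. Concatenation of runs gives $V_j(\Phi_wx)\le e^{-\lambda|w|}V_i(x)$ for every run $w$ from $i$ to $j$. By John's theorem there is a symmetric positive definite $S_i$ with $|S_ix|\le V_i(x)\le\sqrt n\,|S_ix|$ for all $x$. Both assertions follow. \qed

\section{Proof of Lemma~\ref{lem:padding}}
\label{app:padding}

After a shift, $\ls=0$. In this proof, constants may depend on the system and on $r$, but not on $t$ or $b$.

\emph{Step 1: the algebra of runs.} Let $D:=nN$ and $X:=\C^D$. For a run $w$ from $i$ to $j$, regard $\Phi_w$ as a block matrix on $X$ that vanishes outside position $(j,i)$. A product of two such matrices is zero or is the matrix of the concatenated run. Their complex span $\Alg$ is thus an algebra. It contains the identity, which is the sum of the empty runs. Fix a basis $\mathcal Z$ of $\Alg$ consisting of matrices of runs.

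Call a finite-dimensional $\Alg$-module $V$ \emph{stable} if $\|\Phi_w\|_V\le Ce^{-\gamma|w|}$ for some $C,\gamma>0$ and all $w$, where $\|\cdot\|_V$ is a fixed operator norm on $V$. We need two facts about this notion.

First, if $V$ is not stable, then for every $b>0$ there is a run $v$ with
\begin{equation}
\label{eq:persist}
b\le|v|<b+1,\qquad\|\Phi_v\|_V\ge1/2 .
\end{equation}
Otherwise, cutting any run into pieces of such lengths would give exponential decay.

Second, let $W$ be a stable submodule of $V$. Cut a run $w$ with $b=1$ into $m$ pieces, and let $w^k$ consist of the first $k$ of them. Expanding the product of the block triangular matrices of the pieces gives
\begin{equation}
\label{eq:triangular}
\|\Phi_w\|_V\le Ce^{-\gamma m}+C\sum_{k=1}^me^{-\gamma(m-k)}\|\Phi_{w^k}\|_{V/W}.
\end{equation}
In particular, a module is stable if all its composition factors are stable.

We also use the following standard facts on finite-dimensional complex algebras \citep{dk}. The identity is a finite sum of orthogonal primitive idempotents $e_\alpha$. To each $e_\alpha$ corresponds a simple module $V_\alpha$ on which $e_\alpha$ has rank one, and every simple module is isomorphic to some $V_\alpha$. The algebra $\Alg$ maps onto $\mathrm{End}(V_\alpha)$. If $\chi_\alpha(Z)$ is the trace of $e_\alpha Z$ on $V_\alpha$, then $e_\alpha Ze_\alpha-\chi_\alpha(Z)e_\alpha$ is nilpotent for every $Z\in\Alg$. Call $\alpha$ \emph{critical} if $V_\alpha$ is not stable.

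\emph{Step 2: growth is visible in a critical component.} Let
\[
W:=\{x\in X: e_\alpha Zx=0\text{ for all critical }\alpha\text{ and all }Z\in\Alg\}.
\]
This submodule is annihilated by every critical $e_\alpha$, so none of its composition factors is isomorphic to a critical $V_\alpha$. Hence $W$ is stable. Since $\ls=0$, we have $W\ne X$. The maximum of $|e_\alpha Zx|$ over critical $\alpha$ and $Z\in\mathcal Z$ is a norm on $X/W$, and some empty run acts nontrivially on $X/W$. By \eqref{eq:triangular} with $V=X$, for each $t\ge0$ there are a run $w$ with $|w|\le t$, a critical $\alpha$ and $Z\in\mathcal Z$ such that
\[
Y:=e_\alpha Z\Phi_w\quad\text{satisfies}\quad\|Y\|\ge c_0G(t).
\]
Set $t_0:=|w|$.

\emph{Step 3: extending the run.} Given $b>0$, take $v$ as in \eqref{eq:persist} for $V=V_\alpha$. The expression $\max_{Z',Z''\in\mathcal Z}|\mathrm{tr}_{V_\alpha}(e_\alpha Z'FZ'')|$ is a norm of $F\in\mathrm{End}(V_\alpha)$, because the operators $Z''e_\alpha Z'$ span $\mathrm{End}(V_\alpha)$. We can therefore choose $Z',Z''\in\mathcal Z$ so that $\chi:=\chi_\alpha(Z'\Phi_vZ'')$ satisfies $|\chi|\ge c_1>0$. Then
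\[
U:=\chi^{-1}e_\alpha Z'\Phi_vZ''e_\alpha=e_\alpha+L,
\]
where $L=e_\alpha Le_\alpha$ and $L^D=0$. Since $e_\alpha Y=Y$,
\[
U^kY=\sum_{j<D}\binom kjL^jY
\]
is a polynomial in $k$ of degree less than $D$, with value $Y$ at $k=0$. By Lagrange interpolation, any $D$ distinct integers in $\{1,\dots,r\}$ include one, say $k$, with $\|U^kY\|\ge c_2\|Y\|$.

Expand each occurrence of $e_\alpha$ in the basis $\mathcal Z$. For $k\le r$, this expresses $U^kY$ as a combination of boundedly many matrices of runs, with bounded coefficients. The lengths of these runs lie in $[t_0+kb,\,t_0+kb+C]$. Each run has an initial part with length in $[t_0+kb,\,t_0+kb+1)$, and the remainder has bounded length. Hence $\|U^kY\|\le C'H(t_0+kb)$. The lemma follows with $c=c_0c_2/C'$. \qed

\section{Proof of Lemma~\ref{lem:digits}}
\label{app:digits}

As in the examples of \citet{pj15}, \citet{vm} and \citet{cs26}, a matrix of low rank divides each product into blocks, and each block trades a loss in one coordinate for a gain in another. What we add is that the loss is small only if the block spells out the digits of a given number, and these digits determine the gain.

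Let $\theta:=\sum_{i\ge1}\theta_i4^{-i}$ and write the state as $z=(x,y,f,\xi_1,\xi_2,\xi_3)$. For $s\in\{1,2\}$ define
\[
B_sz:=\Bigl(x,\ y,\ 4^{s-3}f,\ \xi_1-\tfrac s2\xi_2+\tfrac{s^2}{16}\xi_3,\ \tfrac14\xi_2-\tfrac s{16}\xi_3,\ \tfrac1{16}\xi_3\Bigr).
\]
The third matrix is $B_0:=EF$, where
\[
Fz:=(x-\xi_1,\ y+f),\qquad E(x,y):=(x,\,y,\,x,\,\theta^2x,\,\theta x,\,x).
\]
The action of $B_s$ on $(\xi_1,\xi_2,\xi_3)$ is the one induced on $(u^2,uv,v^2)$ by the map $(u,v)\mapsto(u-sv/4,\,v/4)$. For a possibly empty string $\omega=s_1\cdots s_l$ over $\{1,2\}$, let $B_\omega:=B_{s_l}\cdots B_{s_1}$. It follows that the matrices $B_\omega$ are bounded by an absolute constant, and that
\[
FB_\omega E=\begin{bmatrix}1-u_\omega^2&0\\ f_\omega&1\end{bmatrix},\qquad
u_\omega:=\theta-\sum_{i=1}^ls_i4^{-i},\qquad f_\omega:=\prod_{i=1}^l4^{s_i-3}.
\]

Define the \emph{level} of $\omega$ as the length of its longest common prefix with $\theta_1\theta_2\cdots$. A string of level $i$ satisfies
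\begin{equation}
\label{eq:level}
\tfrac1{12}\,4^{-i}\le|u_\omega|\le\tfrac23\,4^{-i},\qquad f_\omega\le16^{-i}\gamma_i ,
\end{equation}
with equality in the last bound for $\omega=\theta_1\cdots\theta_i$. To see the bounds on $u_\omega$, note that an infinite base-$4$ fraction with digits in $\{1,2\}$ lies in $[\frac13,\frac23]$, and a finite one lies in $[0,\frac23]$. If $l=i$, this gives $4^iu_\omega\in[\frac13,\frac23]$. If $l>i$, it gives $4^{i+1}|u_\omega|\in[\frac13,\frac53]$. Note also that $\gamma_i$ is nondecreasing and $16^{-i}\gamma_i$ is decreasing.

\emph{Upper bound.} Let $k\le t_{j+1}$. A product of $k$ factors is either some $B_\omega$ or has the form
\[
B_{\omega'}E\,(FB_{\omega_m}E)\cdots(FB_{\omega_1}E)\,FB_{\omega''}.
\]
The middle product is lower triangular, with diagonal entries in $[0,1]$ and off-diagonal entry
\[
y=\sum_{r=1}^mf_{\omega_r}\prod_{r'<r}(1-u_{\omega_{r'}}^2).
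\]
By \eqref{eq:level}, strings of level at most $j$ have $f_\omega\le144\gamma_ju_\omega^2$. They contribute at most $144\gamma_j$ to $y$, since $\sum_ru_{\omega_r}^2\prod_{r'<r}(1-u_{\omega_{r'}}^2)$ telescopes to at most one. Each string of higher level, together with the factor $B_0$ that follows it, uses at least $j+2$ factors. There are thus at most $t_{j+1}/(j+2)=16^{j+1}$ such strings, and each contributes at most $16^{-j}\gamma_j$. Hence $y\le160\gamma_j$ and $a_k\le C\gamma_j$.

\emph{Lower bound.} Let $k\ge t_j$ and $\omega=\theta_1\cdots\theta_j$. Apply $(B_0B_\omega)^{16^j}$, which has $t_j$ factors, to the vector $E(1,0)$. Then apply $B_1^{k-t_j}$, which does not change the coordinate $y$. The resulting value of that coordinate is
\[
16^{-j}\gamma_j\sum_{r=0}^{16^j-1}(1-u_\omega^2)^r\ge\gamma_j\bigl(1-16^ju_\omega^2\bigr)\ge\tfrac59\gamma_j .
\]
As $|E(1,0)|\le2$, we obtain $a_k\ge\gamma_j/4$. \qed

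\end{document}
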